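# Exact Posteriors of Combined and Limited-Length Path Features in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the cost of an exact structure posterior depends on the path feature being queried. To every Boolean combination $f$ of statements "there is a path (of length at most $\ell$) from $x$ to $y$" we attach an explicit integer $b(f)$. Under the order-modular prior, we compute the posterior of $f$ on $n$ variables in $b(f)^n$ operations, up to a polynomial factor. We prove unconditionally that this base is optimal among dynamic programs that sweep through node orders. For features that forbid paths, it is also optimal among all monotone arithmetic circuits. A single path has base $3$, a path of length at most $\ell\ge2$ has base $\ell$, and a conjunction of $p$ paths with distinct endpoints has base $2^p+1$.

## 1 Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG), and its paths describe which variables can influence which others. Data seldom single out one DAG. A structural question is therefore best answered by its posterior probability, an average over all DAGs (Friedman and Koller, 2003).

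For modular features such as edges, dynamic programming (DP) gives this average exactly. Up to polynomial factors, the cost on $n$ variables is $2^n$ under the order-modular prior (Koivisto and Sood, 2004). Under the structure-modular prior it is $3^n$ (Tian and He, 2009), or $2.985^n$ with fast matrix multiplication (Koivisto and Röyskö, 2020).

Paths are not modular. Parviainen and Koivisto (2011) compute the posterior of a single path in $3^n$ time and space under the order-modular prior. Under the structure-modular prior, Chen et al. (2015) obtain $5^n$ and extend their method to a path through a given node, and Pensar et al. (2020) obtain $3^n$ for a single path. Harviainen and Parviainen (2025) study when precedence and ancestral constraints make learning tractable.

He et al. (2016) motivate their DAG samplers by two kinds of features that the DP algorithms they surveyed could not handle. One is the *combined* path, for example "$x$ reaches $y$ but not $z$". The other is the *limited-length* path. Once their samples are drawn, all these features are about equally cheap to estimate. We ask what each one costs to compute exactly, and what property of the feature determines that cost. We know of no earlier treatment of this question.

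We first define an integer $b(f)$ for every such feature $f$. We give an exact algorithm with base $b(f)$ under the order-modular prior and base $2b(f)-1$ under the structure-modular prior. Next, we prove that $b(f)$ is optimal for every DP that sweeps through node orders, even one that subtracts or compresses its tables linearly. For features that forbid paths, we prove the same for every algorithm built from additions and multiplications of nonnegative numbers, however it is organized. In particular, the base $3$ of Parviainen and Koivisto (2011) is optimal in both senses. Finally, we exhibit features for which the order-modular prior, usually chosen for its convenience, is the more expensive prior for monotone circuits by an unbounded margin in the base.

Optimal bases have customarily been derived from the Strong Exponential Time Hypothesis. Refutations of the weaker Exponential Time Hypothesis were announced in 2026 (see MIT Hardness Group et al., 2026), and we assume neither.

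Several of our tools come from elsewhere. Counting unions of rows is the idea behind boolean-width (Bui-Xuan et al., 2011). Isolating the hardest term of a linear combination follows Curticapean et al. (2017). The rank method is due to Nisan (1991), and our treatment of monotone circuits follows Jerrum and Snir (1982). Our hard instances store information in a growing set of nodes, like the write-once memories of Rivest and Shamir (1982).

Section 2 fixes the setting. Section 3 states the algorithm and the lower bounds, Section 4 applies them to specific features, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Bayesian Averaging of Path Features

Let $V$ be a set of $n$ nodes. Each node $v$ has a list of candidate parent sets $P$. Each candidate has a weight $\beta_v(P)\ge0$, the product of its local score and its prior factor. Let $F$ be the total length of the lists; a maximum in-degree $k$ gives $F\le n^{k+1}$. All DAGs below take their parent sets $Pa_v$ from these lists.

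For a linear order $\prec$ on $V$, let $U_v$ be the set of predecessors of $v$. The pair $(\prec,G)$ is *consistent*, written $G\subseteq\prec$, if $Pa_v\subseteq U_v$ for all $v$. Under the order-modular and the structure-modular prior, respectively,

$$p_\prec(f,D)=\sum_\prec\sum_{G\subseteq\prec}f(G)\prod_v q_v(U_v)\beta_v(Pa_v),\qquad p_{\nprec}(f,D)=\sum_G f(G)\prod_v\beta_v(Pa_v).\tag{1}$$

Here $q_v\ge0$ are the order factors of the prior. Dividing by the value for $f\equiv1$ gives the posterior. We count arithmetic operations and table lookups at unit cost.

### 2.1 Path Features

Fix a set $T\subseteq V$ of $r\ge2$ *terminals* and an integer $L\ge1$. Let $d(x,y)$ be the length of a shortest directed path from $x$ to $y$ in $G$, or $\infty$ if there is none. A *path feature* is a Boolean combination of statements $d(x,y)<\infty$ (written $x\leadsto y$) and $d(x,y)\le\ell$, where $x,y$ are distinct terminals and $\ell<L$. Features without length limits have $L=1$. Except in Remark 6 and Theorem 7, the feature is fixed while $n$ grows.

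A *requirement* $Q$ assigns a value in $\{1,\dots,L,\infty\}$ to each ordered pair of distinct terminals. Its *absence feature* is

$$e_Q(G)=\mathbf 1\big[\,d(x,y)\ge Q(x,y)\text{ for all distinct }x,y\in T\,\big].$$

### 2.2 Two Classes of DP Algorithms

Write a consistent pair $(\prec,G)$ as the word $(v_1,Pa_{v_1})\cdots(v_n,Pa_{v_n})$, where $v_1\prec\dots\prec v_n$. A *sweeping DP* for $f$ consists of real $w_{i-1}\times w_i$ matrices $M_i(v,P)$, with $w_0=w_n=1$, that do not depend on $\beta$. The product

$$M_1(v_1,P_1)\cdots M_n(v_n,P_n)\tag{2}$$

must equal $f(G)\prod_vq_v(U_v)$ on the word of a consistent pair, and $0$ on every other word. Then $p_\prec(f,D)=\prod_i\sum_{v,P}\beta_v(P)M_i(v,P)$. Evaluating this product from left to right uses a table of $w_i$ entries at stage $i$. The *width* is $\max_iw_i$.

A *monotone circuit* computes a sum in Eq. (1) from its inputs and nonnegative constants by binary additions and multiplications. It need not follow any node order.

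With their sums over parent sets written out, the recurrences of Koivisto and Sood (2004) and Parviainen and Koivisto (2011) belong to both classes. The latter gives the weights of both the presence and the absence of a path.

## 3 Label Algorithm and Lower Bounds

### 3.1 The Base of a Feature

Let $\sigma$ be a linear order on $T$. A *$\sigma$-pattern* is a requirement $Q$ such that $Q(x,y)=\infty$ whenever $y$ precedes $x$, and $Q(x,z)\le Q(x,y)+Q(y,z)$ for distinct $x,y,z$. Patterns are compared entrywise. Let $\hat f(R)$ be the value of the formula for $f$ when $d$ is replaced by the pattern $R$.

**Proposition 1.** *There are unique integers $c_\sigma(Q)$, indexed by the $\sigma$-patterns, such that $\hat f(R)=\sum_{Q\le R}c_\sigma(Q)$ for every $\sigma$-pattern $R$. If $G$ is consistent with an order that induces $\sigma$ on $T$, then*

$$f(G)=\sum_Qc_\sigma(Q)\,e_Q(G).\tag{3}$$

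Now take a requirement $Q$ and a set $A\subseteq T$, and let $B=T\setminus A$. A *port* is a pair $(y,s)\in B\times\{2,\dots,L+1\}$. For $x\in A$ and $1\le j\le L$, put

$$\operatorname{row}(x,j)=\{\text{ports }(y,s):j+s<Q(x,y)\}.$$

This set lists the continuations forbidden to a node at distance $j$ from $x$. Let $\Lambda(Q,A)$ be the family of all unions of rows, including the empty union, and let $\kappa(Q,A)=|\Lambda(Q,A)|$. The *base* of $f$ is

$$b(f)=1+\max\{\kappa(Q,A):\ c_\sigma(Q)\ne0\text{ and }A\text{ is a prefix of }\sigma,\text{ for some }\sigma\}.\tag{4}$$

If all coefficients vanish, we set $b(f)=2$. The base can be computed from the formula for $f$, without reference to $n$ or the data.

### 3.2 Label Algorithm

Suppose that nodes are placed one at a time and that $A$ is the set of terminals placed so far. The *label* of a placed node $v$ is

$$\lambda(v)=\{\text{ports }(y,s):d(x,v)+s<Q(x,y)\text{ for some }x\in A\}.\tag{5}$$

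It is enough to remember which nodes are placed and what their labels are.

**Proposition 2.** *Let $Q$ be any requirement and $\sigma$ any order on $T$. Let $\kappa$ be the maximum of $\kappa(Q,A)$ over the prefixes $A$ of $\sigma$. The contribution to $p_\prec(e_Q,D)$ of the orders that induce $\sigma$ can be computed in $(1+\kappa)^nF^{r+1}n^{O(1)}$ operations. The computation is a monotone circuit, and it is a sweeping DP of width $O((1+\kappa)^nF^r)$.*

The full algorithm has three steps.

- Step 1 (Expansion Step): Compute the coefficients $c_\sigma(Q)$.
- Step 2 (Label Step): Apply Proposition 2 to each $(\sigma,Q)$ with $c_\sigma(Q)\ne0$.
- Step 3 (Summation Step): Add the results with weights $c_\sigma(Q)$.

**Theorem 3.** *For every path feature $f$:*

*(i) $p_\prec(f,D)$ can be computed in $b(f)^nF^{r+1}n^{O(1)}$ operations, by a sweeping DP of width $O(b(f)^nF^r)$.*

*(ii) $p_{\nprec}(f,D)$ can be computed in $(2b(f)-1)^nF^{r+1}n^{O(1)}$ operations.*

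### 3.3 Lower Bounds

Call a sequence of instances with $n\to\infty$ *sparse* if there is a constant $k$ such that every node has at most $k$ candidate parent sets, and each candidate of a non-terminal has at most $k$ elements. When $L=1$, we require this in-degree bound of the terminals too. Sparse instances have $F=O(n)$. Below, $0<\epsilon<1$ is arbitrary.

**Theorem 4.** *(i) For every path feature $f\not\equiv0$, there are sparse instances with $q_v\equiv1$ on which every sweeping DP has width at least $(b(f)-\epsilon)^n$.*

*(ii) For every requirement $Q$, we have $b(e_Q)=1+\max_{A\subseteq T}\kappa(Q,A)$.*

Thus $b(f)$ is the optimal base of the width, and it does not depend on how $f$ is written. The next theorem allows the algorithm to combine its inputs in any arrangement.

**Theorem 5.** *For every requirement $Q$:*

*(i) There are sparse instances on which every monotone circuit computing $p_\prec(e_Q,D)$ from $q$ and $\beta$ has size at least $(b(e_Q)-\epsilon)^n$.*

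*(ii) If all entries of $Q$ are finite, the same bound holds with $q_v\equiv1$, and also for $p_{\nprec}(e_Q,D)$.*

For the order-modular prior, Proposition 2 and Theorem 4(ii) show that both bounds are tight.

**Remark 6.** *The in-degree of the terminals.*

When $L>1$, sparse instances may give a terminal a large parent set. This exception is necessary. Suppose that all in-degrees are bounded and $\ell$ is fixed. Enumerating the parent sets of the boundedly many ancestors within distance $\ell$ of $y$ then writes $d(x,y)\le\ell$ as a sum of polynomially many modular features.

A logarithmic length limit removes the exception. In the instances of Theorem 5(ii) for $d(x,y)>\ell$, replace the edges into $y$ by a fixed binary in-tree whose leaves all have the same depth. Every path to $y$ grows by the same amount, $\log_2n+O(1)$, and only the constant $\gamma$ of Appendix A.4 changes. Hence, for every $c$, some constant in-degree and a length limit $\log_2n+O(1)$ force monotone size $c^n$.

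For unrestricted algorithms we prove only a coarser statement, which rules out a single base for all features.

**Theorem 7.** *Suppose that $\mathrm{FPT}\ne\mathrm W[1]$. For no constant $c$ and computable function $\phi$ can one decide in time $\phi(r)c^nF^{O(1)}$ whether a given absence feature has positive posterior. This holds under either prior, with $L=1$, all weights equal to $1$, and no bound on the in-degree.*

## 4 Results for Specific Features

**Corollary 8.** *The bases of the following features, on distinct terminals, are as shown.*

| Feature, or its negation | $b(f)$ |
|---|---|
| Any nonconstant feature on at most three terminals, without length limits | $3$ |
| $x_1\leadsto x_2\leadsto\dots\leadsto x_r$ | $3$ |
| $d(x,y)\le\ell$, for $\ell\ge2$ | $\ell$ |
| $o_r$: no path from $x_j$ to $x_i$ for any $1\le i<j\le r$ | $\lfloor r/2\rfloor+2$ |
| $x_i\leadsto y_i$ for some $i\le p$ | $2^p+1$ |
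| $x_i\leadsto y_i$ for all $i\le p$ | $2^p+1$ |

He et al. (2016) test five non-modular features, using enumeration of all DAGs on five or six nodes for the exact values. Their path of length at most two has base $2$, and the other four have base $3$. The table also shows that prescribing any fixed number of intermediate nodes on a path leaves the base unchanged, whereas limiting its length does not.

The feature $o_r$ says that $x_1,\dots,x_r$ is a possible causal order of these variables. It reverses the usual ranking of the two priors.

**Proposition 9.** *For every $r$, $p_{\nprec}(o_r,D)$ can be computed in $O(2.985^n)$ arithmetic operations, and by a monotone circuit of size $4^nFn^{O(1)}$.*

Under the order-modular prior, the optimal monotone base for $o_r$ is $\lfloor r/2\rfloor+2$. This exceeds $4$ from $r=6$ on.

## 5 Conclusion

Every fixed combination of paths and limited-length paths has an exact single-exponential algorithm under both priors. Under the order-modular prior, Eq. (4) gives the optimal base for sweeping DPs and, for absence features, for monotone circuits.

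The tight bounds concern these two classes of algorithms with arbitrary local weights. They do not exclude a faster algorithm that combines cancellation with a different organization of the sum, or one tailored to a particular score. The optimal bases under the structure-modular prior remain open. Proposition 9 shows that they can be far below $2b(f)-1$.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The $\sigma$-patterns form a finite poset, so Möbius inversion gives unique integer coefficients. Obtain $R$ from the distances between terminals in $G$ by replacing each finite value above $L$ with $L$. Then $R$ is a $\sigma$-pattern and $f(G)=\hat f(R)$. Moreover, $e_Q(G)=1$ exactly when $Q\le R$. This gives Eq. (3). ∎

### A.2 Proof of Proposition 2

Enumerate the parent sets $(P_y)_{y\in T}$ of the terminals, in at most $F^r$ ways. Discard a choice if some terminal $x\in P_y$ has $Q(x,y)>1$.

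For each remaining choice, a *state* consists of the placed set $S$ and the labels of its nodes. A transition adds a node $v\notin S$ with a candidate parent set $P\subseteq S$ and has weight $q_v(S)\beta_v(P)$. If $v$ is a terminal, it must be next in $\sigma$ and must use $P=P_v$. The transition is forbidden if

$$v\in P_y\ \text{ and }\ (y,2)\in\lambda(u)\quad\text{for some terminal }y\text{ and some }u\in P.\tag{6}$$

The new node receives the label

$$\lambda(v)=\{(y,s):(y,\min(s+1,L+1))\in\lambda(u)\text{ for some }u\in P\}.$$

If $v$ is a terminal, add to its label the ports $(y,s)$ with $y\ne v$ and $s<Q(v,y)$, and delete the ports $(v,s)$ from all labels.

These updates maintain Eq. (5). Indeed, $d(x,v)=1+\min_{u\in P}d(x,u)$ for $x\ne v$, and a newly placed terminal reaches no earlier node. The truncation is harmless: for $s\ge L+1$, the inequality $d(x,u)+s<Q(x,y)$ says only that $d(x,u)$ is finite and $Q(x,y)=\infty$.

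A path from $x$ to $y$ shorter than $Q(x,y)$ is either a single edge or ends in two edges $u\to v\to y$. The first case is exactly what we discarded, and the second occurs exactly when Eq. (6) holds at some transition. So complete transition sequences correspond one-to-one to the required terms of Eq. (1).

The label of a non-terminal $v$ is the union of $\operatorname{row}(x,\min(d(x,v),L))$ over its ancestors $x\in A$, so it lies in $\Lambda(Q,A)$. Each non-terminal is therefore unplaced or has one of at most $\kappa$ labels. The terminals contribute a constant factor, giving $O((1+\kappa)^n)$ states with at most $F$ transitions each. Summing the weights forward, layer by layer, proves the claims. ∎

### A.3 Proof of Theorem 3

(i) Group the terms of Eq. (1) by $\sigma$ and apply Propositions 1 and 2. A linear combination of sweeping DPs is a sweeping DP whose width is at most the sum of their widths.

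(ii) We use the inclusion–exclusion over sinks that underlies the algorithm of Tian and He (2009). For any directed graph $G$,

$$\mathbf 1[G\text{ is acyclic}]=\sum(-1)^{n-j},$$

where the sum is over the ordered partitions $(V_1,\dots,V_j)$ of $V$ in which all parents of each node lie in strictly earlier blocks. A cyclic graph has no such partition. In a DAG, the last block can be any nonempty set $S$ of sinks, and $\sum_S(-1)^{|S|-1}=1$. The identity follows by induction.

List each block by increasing node index. This gives a linear order consistent with $G$, and hence an order $\sigma$ to which Eq. (3) applies. Run the DP of Appendix A.2 with $q_v\equiv1$, additionally marking the nodes of the current block. A new node may open a block, which clears the old marks. It may instead join the current block with a factor $-1$, provided that its index exceeds all marked indices and its parents are unmarked. A non-terminal now has at most $1+2\kappa\le2b(f)-1$ states. ∎

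### A.4 Construction for Theorems 4 and 5

Fix a requirement $Q$, an order $\sigma$, and a prefix $A\ne T$. Excluding $A=T$ loses nothing, since $\kappa(Q,T)=\kappa(Q,\emptyset)=1$. Write $\Lambda=\Lambda(Q,A)$ and $b=1+|\Lambda|$. Choose an integer $g\ge3$, an integer $W>e(4b^g)^6$, and a multiple $m$ of $W$. There are $m$ *rounds*, and the following non-terminal nodes.

- Each terminal $x$ starts a fixed path $x=x^0\to x^1\to\dots\to x^{L-1}$, its *ruler*.
- There are $gm$ *data nodes*, in $m$ groups of size $g$.
- There are $m$ parentless *register nodes*, in pools of size $W$. Each pool serves $W$ consecutive rounds.
- For each round $t$ and port $c=(y,s)$ there is a *reader* $(t,c)$, with a fixed private path of $s-1$ edges to $y$.

The last edges of the private paths are the only edges into terminals. If $L=1$, lengths are irrelevant, and we replace the edges into each $y$ by a fixed binary in-tree.

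A *schedule* assigns the nodes of each pool bijectively to the rounds that the pool serves. Let $Y_t$ be the set of nodes in the pool of round $t$ that are assigned to rounds up to $t$. Its size does not depend on the schedule.

**Lemma 10.** *(a) Each round $t$ can be given a set $\Gamma_t$ of at most $12g+1$ groups, including group $t$, such that any $m/6$ or more rounds together miss fewer than $m/g$ groups.*

*(b) There are $b^{gm}$ schedules, any two of which have the same $Y_t$ in fewer than $m/6$ rounds.*

*Proof.* (a) Give each round its own group and $12g$ independent uniformly random groups. A fixed set of at least $m/6$ rounds misses a fixed set of at least $m/g$ groups with probability at most $(1-1/g)^{2gm}\le e^{-2m}$. There are at most $4^m$ pairs of sets, and $4^me^{-2m}<1$.

(b) Prescribing $j\ge1$ prefix sets of a permutation of $W$ elements divides it into at least $j$ nonempty blocks. This leaves at most $(W-j+1)!$ permutations. Since $W!/(W-j)!\ge(W!)^{j/W}\ge(W/e)^j$, they form a fraction at most $W(e/W)^j$ of all permutations. This last bound also holds for $j=0$. Hence the fraction of schedules that agree with a given one in at least $m/6$ rounds is at most

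$$2^mW^{m/W}(e/W)^{m/6}\le4^m(e/W)^{m/6}<b^{-gm}.$$

Choose the schedules greedily. ∎

Round $t$ *reads* the data nodes in the groups of $\Gamma_t$. Consider vectors $\xi\in(\Lambda\cup\{\bot\})^{gm}$, indexed by the data nodes. Let $X$ consist of those with a fixed number of entries $\bot$, where this number is chosen so that

$$|X|\ge b^{gm}/(gm+1).$$

Give each $\xi\in X$ its own schedule from Lemma 10(b), with sets $Y_t(\xi)$. For each $\lambda\in\Lambda$, fix pairs $(x,j)$ whose rows have union $\lambda$, and let $P_\lambda$ consist of the corresponding ruler nodes $x^{j-1}$. Take $P_\emptyset=\emptyset$.

The DAG $G_\xi$ has the fixed edges above and the following parent sets. A data node $v$ has no parents if $\xi_v=\bot$, and has parent set $P_{\xi_v}$ otherwise. The reader $(t,c)$ has parent set

$$Y_t(\xi)\ \cup\ \{v\text{ read by round }t:\ \xi_v\ne\bot,\ c\notin\xi_v\}.$$

This DAG is consistent with the order $\prec_\xi$ that lists:

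1. the terminals of $A$ in the order $\sigma$, each followed by its ruler;
2. the data nodes with $\xi_v\ne\bot$;
3. round by round, the assigned register node and then the readers;
4. the inner nodes of the private paths or trees, in a fixed topological order;
5. the terminals of $B$ in the order $\sigma$, each followed by its ruler;
6. the remaining data nodes.

The candidate lists consist of the parent sets that occur in some $G_\xi$. These instances are sparse. In any DAG formed from the lists, every path between distinct terminals has the form

$$x\to\dots\to x^{j-1}\to v\to(t,(y,s))\to\dots\to y.$$

Its length is $j+s$, apart from the irrelevant tree edges when $L=1$. This gives the following criterion.

**(∗)** *Such a DAG satisfies $e_Q$ if and only if no data node with parent set $P_\lambda$ is a parent of a reader $(t,c)$ with $c\in\lambda$.*

In particular, $e_Q(G_\xi)=1$. The number of nodes satisfies $n\le(g+\gamma)m+rL$, where $\gamma$ depends only on $r$ and $L$. So, for large enough fixed $g$,

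$$\frac{b^{(g-2)m}}{(gm+1)(b-\epsilon)^n}\to\infty\qquad\text{as }m\to\infty.\tag{7}$$

### A.5 Proof of Theorem 4

(i) Use the construction for a triple $(\sigma,Q,A)$ that attains Eq. (4). Cut the word of $(\prec_\xi,G_\xi)$ after part 2 of the order. The cut position $i$ is the same for all $\xi\in X$.

Join the prefix for $\xi$ to the suffix for $\xi'$. If their $\bot$ positions differ, the resulting word repeats a node. Otherwise it describes a consistent pair, with some DAG $G_{\xi\xi'}$. For a requirement $R$, define an $X\times X$ matrix $E_R$ whose entry is $0$ in the first case and $e_R(G_{\xi\xi'})$ in the second.

Every data node is read by some round. By (∗), $E_Q(\xi,\xi')=1$ exactly when the $\bot$ positions agree and $\xi_v\subseteq\xi'_v$ at all other positions. This relation is a partial order on $X$. Thus $E_Q$ is triangular with unit diagonal in a suitable ordering, and has rank $|X|$.

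We now isolate $E_Q$ from the other terms of Eq. (3). For a $\sigma$-pattern $Q'$, modify the parent sets of the terminals by adding the edge $x^{Q'(x,y)-1}\to y$ whenever $Q'(x,y)<\infty$. These edges respect every order $\prec_\xi$. Add the modified parent sets, for all $Q'$, to the lists. The instances remain sparse.

By the triangle inequality, a DAG satisfies $e_R$ for a pattern $R$ exactly when every path between terminals *with no inner terminal* meets the bound $R$. The only new paths of this kind are the ruler paths, of lengths $Q'(x,y)$. Hence the modified DAG satisfies $e_R$ if and only if the original does and $R\le Q'$.

Let $C_{Q'}$ be the matrix of the values of Eq. (2) on the modified joined words. Eq. (3) gives

$$C_{Q'}=\sum_{R\le Q'}c_\sigma(R)E_R.$$

Each $C_{Q'}$ has rank at most $w_i$, because Eq. (2) factors at position $i$. By Möbius inversion, $c_\sigma(Q)E_Q$ is a linear combination of the constantly many matrices $C_{Q'}$. Since $c_\sigma(Q)\ne0$, we get $w_i=\Omega(|X|)$. Eq. (7) completes the proof.

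(ii) Let $b'=1+\max_A\kappa(Q,A)$. Summing Proposition 2 over $\sigma$ gives a sweeping DP for $e_Q$ with base $b'$, so $b(e_Q)\le b'$ by (i). Conversely, use the construction for a maximizing $A$. The values of Eq. (2) on the unmodified joined words form $E_Q$ itself, so the width is at least $(b'-\epsilon)^n$. Theorem 3(i) then gives $b'\le b(e_Q)$. ∎

### A.6 Proof of Theorem 5

(i) Use the construction for a set $A$ that maximizes $\kappa(Q,A)$, so that $b=b(e_Q)$. View $p_\prec(e_Q,D)$ as a polynomial. Each node $v$ has two *slots*, one for the variables $q_v(\cdot)$ and one for the variables $\beta_v(\cdot)$. Every monomial contains exactly one variable from each slot and describes a consistent pair satisfying $e_Q$. Call the slots of the readers *marked*.

We assign each $\xi\in X$ to a gate by walking down from the output. We maintain a factorization $\mu\nu$ of the monomial of $(\prec_\xi,G_\xi)$ with two properties: $\nu$ is a monomial of the current gate, and $\mu\nu'$ is a monomial of the output for every monomial $\nu'$ of that gate. Start with $\mu=1$.

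At a sum gate, move to a child that contains $\nu$. At a product gate, factor $\nu$ into monomials of the two children, follow the factor with more marked slots, and absorb the other into $\mu$. Both properties persist because nothing cancels. Stop as soon as $\nu$ has at most two thirds of the marked slots. It then has more than one third of them.

Suppose that $\xi$ and $\xi'$ stop at the same gate, with factorizations $\mu\nu$ and $\mu'\nu'$. The two *hybrids* $\mu\nu'$ and $\mu'\nu$ are monomials of the output. Thus $\nu$ and $\nu'$ use the same set $S$ of slots, which depends only on the gate. Call a round *inside* if all its marked slots lie in $S$, *outside* if none do, and *split* otherwise.

*Case 1: at least $m/6$ rounds are split.* Take a split round $t$ and either hybrid. The predecessor sets and parent sets of the readers of $t$ meet the pool of $t$ in $Y_t(\xi)$ or $Y_t(\xi')$. Both possibilities occur, and they have the same size. Predecessor sets in one order are nested, and each parent set lies in the corresponding predecessor set. So all these intersections coincide, and $Y_t(\xi)=Y_t(\xi')$. Lemma 10(b) gives $\xi=\xi'$.

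*Case 2: fewer than $m/6$ rounds are split.* All rounds have equally many marked slots, so at least $m/6$ rounds are inside and at least $m/6$ are outside. In a hybrid, the predecessor sets of an inside reader and an outside reader are nested. They meet the data nodes in the non-$\bot$ positions of the two vectors, which are equally numerous. Hence $\xi$ and $\xi'$ have the same $\bot$ positions.

Now let $v$ be a non-$\bot$ data node that is read by both an inside and an outside round. One of these rounds lies on the opposite side of $S$ from the $\beta$-slot of $v$. In one hybrid, $v$ follows $\xi$ while the readers of that round follow $\xi'$. By (∗), $\xi_v\subseteq\xi'_v$. The other hybrid gives the reverse inclusion. By Lemma 10(a), the vectors therefore agree outside a set of fewer than $2m$ data nodes, and this set depends only on $S$.

In both cases, at most $b^{2m}$ vectors are assigned to the gate. The circuit has size at least $|X|/b^{2m}$, and Eq. (7) applies.

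(ii) The two polynomials in $\beta$ have the same monomials, one for each DAG satisfying $e_Q$. We let acyclicity take over the role of the $q$-slots.

For each round $t$, add a fixed path $z_{t,1}\to\dots\to z_{t,L}$, placed after the readers of that round. The parents of $z_{t,1}$ are these readers and, if $t>1$, the node $z_{t-1,L}$. In $G_\xi$, give the register node assigned to round $t>1$ the parent $z_{t-1,L}$, and give each data node with $\xi_v=\bot$ the parent $z_{m,L}$. Update the lists accordingly.

A path between terminals that uses a new node has length greater than $L$, so it cannot violate $Q$. Thus (∗), sparsity and Eq. (7) remain valid. Assign vectors to gates as before, now with one slot per node, and let $\xi,\xi'$ share a gate.

Suppose that a reader $(t,c)$ and a data or register node $u$ lie on opposite sides of $S$. We claim that $u$ is a parent of this reader in $G_\xi$ if and only if it is one in $G_{\xi'}$. Assume the former, and take the hybrid in which the reader follows $\xi$ and $u$ follows $\xi'$. If $u$ is a register node, acyclicity forces $u\in Y_t(\xi')$. If $u$ is a data node, acyclicity forces $\xi'_u\ne\bot$, and (∗) forces $c\notin\xi'_u$. The converse is symmetric.

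In a split round, every node of the pool lies opposite some reader, so again $Y_t(\xi)=Y_t(\xi')$. A data node read by both an inside and an outside round lies opposite all readers of one of them. The readers of that round that have it as a parent determine its symbol. In particular, they distinguish $\bot$ from every label, because no label contains a port $(y,L+1)$. The two cases now end as in (i). ∎

### A.7 Proof of Theorem 7

We reduce from finding a $p$-clique in a graph on $N\ge2$ vertices, which is W[1]-hard with parameter $p$ (Downey and Fellows, 1995). Let $h=\lceil\log_2N\rceil$, and encode the vertices by distinct $h$-subsets of $\{1,\dots,2h\}$. Take two copies $Z_1,Z_2$ of this ground set as non-terminals.

For $a\in\{1,2\}$ and $i,j\le p$, add parentless terminals $x_{a,i}$ and $\bar x_{a,i}$, and terminals $z_{a,i}$ and $y_{ij}$. The other candidate parent sets are as follows.

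- A node of $Z_a$ chooses exactly one of $x_{a,i},\bar x_{a,i}$ for each $i$.
- The node $z_{a,i}$ chooses the complement of a code in $Z_a$.
- The node $y_{ij}$ chooses the code of a vertex $u$ in $Z_1$ together with the code of a vertex $w$ in $Z_2$. We require $u=w$ if $i=j$, and that $uw$ is an edge otherwise.

The feature forbids paths from $x_{a,i}$ to $z_{a,i}$, and from $\bar x_{1,i}$ or $\bar x_{2,j}$ to $y_{ij}$.

Let $K_{a,i}$ be the set of children of $x_{a,i}$. The first prohibition gives $|K_{a,i}|\le h$. The second puts the two codes chosen by $y_{ij}$ inside $K_{1,i}$ and $K_{2,j}$, so they equal these sets. Thus $K_{1,i}$ and $K_{2,i}$ encode a common vertex $u_i$, and the $u_i$ form a clique. Conversely, a clique gives such a DAG by defining the sets $K_{a,i}$ from its codes.

We may assume that the graph has an edge, so that the posterior is defined. Since $n=4h+p^2+6p$ and $F=O(h2^p+p^2N^2)$, the assumed running time would make Clique fixed-parameter tractable. ∎

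### A.8 Proof of Corollary 8

The coefficients $c_\sigma(Q)$ are linear in $f$. The constant $1$ involves only the least $\sigma$-pattern, for which $\kappa=1$. So negation preserves the base.

*Three terminals.* Let $L=1$ and let $f$ be nonconstant. The all-$\infty$ pattern belongs to every $\sigma$, so $\hat f$ is nonconstant on the $\sigma$-patterns for some $\sigma$. Hence some pattern other than the least has a nonzero coefficient. It has $Q(x,y)=\infty$ for some $x$ before $y$, and the prefix ending at $x$ has a nonempty row. Thus $b(f)\ge3$, for any number of terminals. Also $\kappa(Q,A)\le2^{\min(|A|,|B|)}$, which is at most $2$ when $r\le3$.

*Chains.* Only $\sigma=(x_1,\dots,x_r)$ contributes. By inclusion–exclusion, the feature is a signed sum of absence features that forbid paths only from $x_i$ to $x_{i+1}$. Each of these has at most one nonempty row at each prefix. Proposition 2 gives a sweeping DP with base $3$, so $b(f)\le3$ by Theorem 4(i).

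The remaining cases use Theorem 4(ii).

*Limited length.* Take $L=\ell+1$, $Q(x,y)=\ell+1$ and $Q(y,x)=1$. Only $A=\{x\}$ can have nonempty rows. These are $\{(y,s):2\le s\le\ell-j\}$ for $1\le j\le\ell-2$. They form a strict chain, so $\kappa=\ell-1$.

*The feature $o_r$.* The row of $x_j\in A$ corresponds to $\{x_i\in B:i<j\}$. These rows are nested, and at most $\min(|A|,|B|)$ of them are distinct and nonempty. Taking $A$ to be the even-indexed terminals attains $\lfloor r/2\rfloor$.

*Several pairs.* Let $e_I$ forbid $x_i\leadsto y_i$ for $i\in I$. Its nonempty rows are distinct singletons. There are at most $|I|$ of them, with equality for $A=\{x_i:i\in I\}$, so $b(e_I)=2^{|I|}+1$. The disjunction is $1-e_{\{1,\dots,p\}}$. The conjunction is $\sum_I(-1)^{|I|}e_I$. The term with $|I|=p$ has a strictly larger base than the others, so its maximizing pattern cannot cancel. ∎

### A.9 Proof of Proposition 9

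A DAG satisfies $o_r$ exactly when adding the edges $x_i\to x_{i+1}$ leaves it acyclic. Indeed, a forbidden path closes a cycle. Conversely, the terminal index must decrease somewhere around any new cycle, and it can do so only along a path of the original DAG.

Replace each candidate $P$ of $x_{i+1}$ by $P\cup\{x_i\}$, adding the weights of candidates that become equal. Then $p_{\nprec}(o_r,D)$ is the sum of the new modular weights over all DAGs. Koivisto and Röyskö (2020, Theorem 2) show that any such sum can be computed in $O(2.985^n)$ arithmetic operations.

For the monotone bound, use the layering recurrence of Talvitie et al. (2019). A DAG has a unique layering in which the first layer consists of the parentless nodes, and every other node has all its parents in earlier layers and at least one in the preceding layer. Take the placed set and the last layer as the state, and add one layer per transition. There are at most $4^n$ transitions. The weight of each is a product of sums of listed weights. ∎
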